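# REPEATED ROUNDING FOR THE RESTRICTED SHORTEST PATH PROBLEM

Claude

*Autonomous unpublished manuscript*

We give a short proof of Hassin's result that the restricted shortest path problem has a strongly polynomial approximation scheme. The scheme rounds the edge-lengths relative to the length of the current path, solves the rounded problem, and repeats as long as this halves the length. It keeps no lower bound on the optimum and performs no binary search. In an acyclic graph with $n$ vertices and positive data it takes $O(|E|^2+|E|n/\epsilon)$ time from any feasible path, and $O(|E|n/\epsilon)$ time from a suitably chosen one. Graphs with cycles and a scheduling problem are also treated.

*Key words.* Restricted shortest path, strongly polynomial approximation scheme, rounding.

**1. Introduction.** Let $G$ be a directed graph with vertices $1,\ldots,n$, $n\ge2$, and edge set $E$, without parallel edges. With every edge $(i,j)$ we are given two positive integers, its *length* $c_{ij}$ and its *time* $t_{ij}$. Their sums over a path $P$ are written $c(P)$ and $t(P)$. Given a limit $T$, call a $1-n$ path *feasible* if $t(P)\le T$. The restricted shortest path problem asks for a feasible path of minimum length, $OPT$. For $0<\epsilon\le1$, an *$\epsilon$-approximation* is a feasible path of length at most $(1+\epsilon)OPT$.

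Improving on Warburton (1987), Hassin (1992) gave two fully polynomial approximation schemes (FPAS) for this problem. In acyclic graphs their running times are

$$O(\log\log B\,(|E|n/\epsilon+\log\log B))\qquad\text{and}\qquad O(|E|(n^2/\epsilon)\log(n/\epsilon)),$$

where $B=(n-1)\max c_{ij}$. The second scheme is strongly polynomial. Both have to overcome the fact that the right unit for rounding the lengths is about $\epsilon\, OPT/n$, while $OPT$ is unknown.

Later proofs begin by enclosing $OPT$ between two bounds. Lorenz and Raz (2001) obtain bounds of ratio $n$ from a bottleneck problem. A single rounding at this point gives $O(|E|n^2/\epsilon)$, which implies Hassin's second bound but not his first. To do better, they reduce the ratio to a constant by a search with an approximate test, and then solve a final rounded problem. Ergun, Sinha and Zhang (2002) reach $O(|E|n/\epsilon)$ in acyclic graphs by making the search cheaper. The simplest proof of that bound known to us is Holzmüller's (2017), which has the same three stages. The near-linear algorithm of Ashvinkumar (2026) may exceed the limit $T$, and so solves a different problem.

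We show that $OPT$ need not be enclosed at all. It suffices to round as though the current path were optimal. If that path is nearly optimal, the unit is right and we obtain an $\epsilon$-approximation. If it is far too long, the rounded problem is correspondingly cheap and yields a much shorter path. Thus one loop replaces the three stages, and its complexity follows from two geometric series.

The ingredients have precedents. Rounding relative to the current solution, and rounding again when its value halves, is used for local search by Orlin, Punnen and Schulz (2004). They count the repetitions by a lemma of Goemans on geometrically decreasing subset sums (see Radzik 1998). We need only the easy case of positive summands, which is also known (see, e.g., Hadzhi-Manich 2023) and is proved below. Ergun, Sinha and Zhang, and Holzmüller, exploit the fact that the costs of coarse roundings sum geometrically. Our contribution is the observation that these ideas together make the lower bound, the test and the search unnecessary. We do not improve the best known running times.

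As in Hassin's paper, we count arithmetic operations and comparisons, and we assume until §5 that $G$ is acyclic, with $i<j$ for every edge $(i,j)$. Vertices on no $1-n$ path may be discarded, so that $n\le|E|+1$. A quickest $1-n$ path can be found in $O(|E|)$ time. We assume that it is feasible, since otherwise no path is.

In §2 we solve the rounded problem. In §3 we prove that *an $\epsilon$-approximation can be computed in $O(|E|^2+|E|n/\epsilon)$ time*, which implies Hassin's strongly polynomial bound. In §4 we prove that *with a better initial path the total time is $O(|E|n/\epsilon)$*, which implies both of his bounds. Only this refinement uses a binary search. Graphs with cycles and Hassin's scheduling application are treated in §5.

**2. A rounding procedure.** Fix a unit $\delta>0$ and define the *rounded lengths* $a_{ij}=\lfloor c_{ij}/\delta\rfloor$. We minimize the rounded length $a(P)$ over feasible paths by the usual dynamic program (cf. Hassin's Algorithm B). Let $g_j(k)$ be the least time of a $1-j$ path of rounded length at most $k$, a minimum over an empty set being $\infty$. Distinguishing paths by their last edge gives, for $k=0,1,\ldots,$

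$$g_1(k)=0,\qquad g_j(k)=\min_{(i,j)\in E,\ a_{ij}\le k}\{g_i(k-a_{ij})+t_{ij}\},\quad j=2,\ldots,n.$$

**Procedure ROUND($\delta$).**

0. Set $k\leftarrow0$.
1. Compute $g_1(k),\ldots,g_n(k)$, in this order.
2. If $g_n(k)>T$, set $k\leftarrow k+1$ and return to Step 1.
   Otherwise trace the minimizing edges back from $g_n(k)$ and output the resulting path $P$.

Call an execution of Step 1 a *pass*. Since $i<j$ on every edge, the values needed in a pass are available even when $a_{ij}=0$, and a pass takes $O(|E|)$ time. No floor operation is required: $a_{ij}$ is the first $k$ for which $c_{ij}<(k+1)\delta$, and it is not used before that pass.

The output $P$ is a feasible path of minimum rounded length, and $a(P)$ is the final value of $k$. If $P^*$ is an optimal path, then $\delta a(P)\le\delta a(P^*)\le OPT$. Also, $P$ has at most $n$ edges and each satisfies $c_{ij}\le\delta a_{ij}+\delta$. Hence

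$$c(P)\le OPT+n\delta, \tag{1}$$

$$\text{the number of passes is at most }1+OPT/\delta. \tag{2}$$

**3. The FPAS: repeated rounding.** The scheme lets each path determine the unit for the next.

**Halving Algorithm.**

0. Let $P$ be any feasible path, for example a quickest one.
1. Set $L\leftarrow c(P)$, and then $P\leftarrow\mathrm{ROUND}(\epsilon L/(4n))$.
2. If $c(P)\le L/2$, return to Step 1. Otherwise output $P$.

When the algorithm stops we have $L<2c(P)$, so (1) gives

$$c(P)\le OPT+\epsilon L/4\le OPT+\epsilon\,c(P)/2.$$

Therefore $c(P)\le OPT/(1-\epsilon/2)\le(1+\epsilon)OPT$, because $\epsilon\le1$. The output is an $\epsilon$-approximation.

To bound the time, let $P_1,\ldots,P_r$ be the paths with which the first $r$ iterations begin, and let $L_h=c(P_h)$. Then

$$L_{h+1}\le L_h/2\quad(h<r),\qquad L_r\ge OPT>0. \tag{3}$$

By (3), $L_{h+1}+\cdots+L_r<L_h$. So each $P_h$ has an edge that lies on none of $P_{h+1},\ldots,P_r$. These $r$ edges are distinct, and hence the algorithm stops after $r\le|E|$ iterations.

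Again by (3), $OPT/L_h\le2^{h-r}$. By (2), the total number of passes is therefore at most

$$\sum_{h=1}^r\Bigl(1+\frac{4n}{\epsilon}\cdot\frac{OPT}{L_h}\Bigr)\le r+\frac{8n}{\epsilon}. \tag{4}$$

Thus the running time is $O(|E|^2+|E|n/\epsilon)$. Since $|E|\le n^2$, this is within Hassin's bound $O(|E|(n^2/\epsilon)\log(n/\epsilon))$, and the proof is complete.

REMARK. For rational $\epsilon$ the numbers also keep polynomial size, as strong polynomiality requires. Every finite $g_j(k)$ is the time of a path, every unit is $\epsilon/(4n)$ times the length of a path, and $k\le4n/\epsilon$ throughout.

**4. A better initial path.** To obtain Hassin's first bound as well, we start the same algorithm from the bottleneck path of Lorenz and Raz (2001). Let $b$ be the least edge-length such that the edges of length at most $b$ contain a feasible path, and let $P_1$ be such a path. Binary search on the sorted edge-lengths, with one quickest path computation per step, finds $P_1$ in $O(|E|\log n)$ time.

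Every feasible path has an edge of length at least $b$, so $L_1\le nb\le n\,OPT$. Now (3) gives $r\le1+\log_2n$. By (4), the total time, including the computation of $P_1$, is $O(|E|n/\epsilon)$.

**5. Concluding remarks.** Acyclicity served only to carry out a pass, or find a quickest path, in linear time. In a graph with cycles, a pass becomes a shortest path computation, as in Xue, Zhang, Tang and Thulasiraman (2008) and Holzmüller (2017). Deleting a cycle from a walk lowers its time and does not raise its rounded length, so $g_j(k)$ is also the minimum over walks, and every minimizing walk is a path.

For pass $k$, keep the edges with $a_{ij}=0$ and add a source $s$ with an edge of time $0$ to vertex 1. For each $(i,j)$ with $1\le a_{ij}\le k$, add an edge $(s,j)$ of time $g_i(k-a_{ij})+t_{ij}$. Splitting a walk after its last edge of positive rounded length, if it has one, shows that $g_j(k)$ is the least time from $s$ to $j$ in this graph. Dijkstra's algorithm finds all these times, and paths attaining them, in $O(|E|+n\log n)$ operations (Fredman and Tarjan 1987). The analysis of §3 is unchanged and gives a total of

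$$O\bigl((|E|+n\log n)(|E|+n/\epsilon)\bigr).$$

The first factor is $O(|E|\log n)$ and the second is $O(n^2/\epsilon)$, so Hassin's strongly polynomial bound holds for graphs with cycles too. The initial path of §4 reduces the second factor to $n/\epsilon$.

Finally, §3 used nothing about paths beyond (1), (2), and their being nonempty subsets of $E$. Consider the scheduling problem in §7 of Hassin (1992). There are $n$ jobs for one machine, and job $j$ has processing time $t_j$, deadline $d_j$, and a penalty $p_j>0$ for being late. The total penalty is to be minimized. Number the jobs by nondecreasing deadline. By the usual interchange argument the on-time jobs may be processed in this order, so call a set of late jobs feasible if the remaining jobs, so processed, meet their deadlines. If the empty set is feasible we are done. Otherwise start the Halving Algorithm from the set of all jobs.

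For ROUND, put $a_j=\lfloor p_j/\delta\rfloor$. Let $g_j(k)$ be the least total processing time of the on-time jobs, over feasible choices for jobs $1,\ldots,j$ with rounded penalty at most $k$. Then $g_0(k)=0$, and $g_j(k)$ is the minimum of $g_{j-1}(k-a_j)$, allowed if $a_j\le k$, and $g_{j-1}(k)+t_j$, allowed if it is at most $d_j$. We stop at the first $k$ with $g_n(k)<\infty$. A pass takes $O(n)$ time, (1) and (2) hold as before, and $r\le n$. By (4) we obtain an $\epsilon$-approximation in $O(n^2/\epsilon)$ time, compared with Hassin's $O((n^3/\epsilon)\log(n/\epsilon))$. This matches the bound of Elalouf and Levner (2016), and needs no special initial solution.
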